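# A short proof of the description of optimal sets in location problems with unbounded unit balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hinojosa and Puerto described the optimal set of a single facility location problem in which distances are gauges of closed convex sets, aggregated by a monotone gauge. We give a short proof of their theorem, under their assumption that the optimal value is positive and finite. It uses one linear minorant of the optimal value, regarded as a function of the existing facilities, and needs no subdifferential calculus or conjugate duality. The proof covers all finite gauges, with bounded or unbounded unit balls. When the value $+\infty$ is allowed, the existence half of the published statement can fail. We show that it holds exactly when the gauges can be replaced by smaller finite ones without lowering the optimal value, so that the proof reaches every instance in which the statement is true.

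**Key words:** Continuous location, Gauges, Hahn–Banach theorem

## 1 Introduction

A continuous location problem asks for a point that is close to several existing facilities. Closeness may be judged by the sum of the distances, by the largest one, or by some other monotone criterion (see e.g. Drezner and Hamacher [2]). Optimal points are often not unique, so one wants a description of all of them.

Durier and Michelot [4] gave such a description for the Weber problem, in terms of intersections of translated cones. Durier [3] treated monotone norms of the distances, and Nickel, Puerto and Rodríguez-Chía [8] allowed the facilities to be sets. Hinojosa and Puerto [6] considered gauges of arbitrary closed convex sets containing the origin. Their main result, Theorem 2 in [6], is the subject of this paper.

The proof in [6] has three stages. The subdifferential of the objective is computed with a chain rule (Theorem VI.4.3.1 in Hiriart-Urruty and Lemaréchal [7]). Optimality is then characterized point by point. Finally, following [3], one family of multipliers is shown to serve all optimal points. Wanka, Boţ and Vargyas [12] recovered the theorem from a conjugate dual problem and a strong duality theorem for composed functions. Recently, Hieu and Cuong [5, Theorem 3] described the optimal set for general compositions of finite convex functions, again through a chain rule. Cuong [1, Theorem 4.6] did so for norms on a product space, using the subdifferential of a norm composed with an affine map.

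Our aim is to obtain the multipliers directly. The optimal value is a sublinear function of the positions of the existing facilities, so it has a linear minorant that is exact at the given positions. Two substitutions into this inequality produce all the multipliers. No optimal point enters the construction, so the multipliers serve the whole optimal set at once. The only tool is the finite-dimensional Hahn–Banach theorem, whose short proof is included.

The ingredients are classical. Dualizing the distance to a subspace in this way is standard in best approximation (see Singer [11]), and so is reading multipliers from a value function (see Rockafellar [9, Section 29]). Our vectors $q_i$ correspond to the dual vectors in [1], and they are normalized as in the usual computation of the dual of a product norm. Lemma 2 is the familiar weak duality argument. What we contribute is the combination of these ideas into a proof that dispenses with the calculus, together with the exact range of validity of the theorem.

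This range needs attention because [6] admits gauges with infinite values, whereas the chain rule used there concerns finite functions. In that generality the first part of the theorem is false (Example 1). We prove it under a condition that is automatic for finite gauges and is also necessary. The second part holds for all gauges.

Section 2 collects the preliminaries and Section 3 states the problem. Section 4 proves the theorem and then specializes it to the Weber and minimax problems. Section 5 contains some final remarks.

## 2 Mathematical preliminaries

Let $C\subseteq\mathbb R^d$ be closed and convex, with $0\in C$. Its *gauge* and its *polar set* are

$$\varphi(y)=\inf\{t>0: y\in tC\}\in[0,+\infty],\qquad C^*=\{p:\langle p,c\rangle\le 1\ \ \forall c\in C\}.$$

The gauge is sublinear, that is, subadditive and positively homogeneous. It is finite exactly when $C$ is a neighbourhood of the origin; $C$ may still be unbounded. Every nonnegative, lower semicontinuous, sublinear function $f$ with $f(0)=0$ is the gauge of $\{f\le1\}$. The definitions give

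$$p\in C^*\iff \langle p,y\rangle\le\varphi(y)\quad\forall y\in\mathbb R^d. \tag{1}$$

The next lemma is the Hahn–Banach theorem. We recall a known proof (cf. Simons [10, Section 1]) so that the argument is complete from the definitions.

**Lemma 1.** *Let $f:\mathbb R^d\to\mathbb R$ be sublinear and let $y^0\in\mathbb R^d$. There is a linear function $\ell\le f$ with $\ell(y^0)=f(y^0)$.*

*Proof.* For a finite sublinear $g$ and a vector $b$, put $g_b(y)=\inf_{t\ge0}\,[g(y+tb)-tg(b)]$. Then $-g(-y)\le g_b(y)\le g(y)$, the function $g_b$ is sublinear, and $g_b(-b)\le -g(b)$. Choose $b_1=y^0,b_2,\dots,b_r$ spanning $\mathbb R^d$, and set $f_0=f$, $f_k=(f_{k-1})_{b_k}$ and $\ell=f_r$. For each $k$,

$$\ell(b_k)\le f_{k-1}(b_k)\le -f_k(-b_k)\le-\ell(-b_k)\le\ell(b_k).$$

Hence $\ell(y^0)=f(y^0)$, and $\ell(tb_k)=t\ell(b_k)$ for all real $t$. For $y=\sum t_kb_k$, subadditivity gives $\sum t_k\ell(b_k)\le-\ell(-y)\le\ell(y)\le\sum t_k\ell(b_k)$, so $\ell$ is linear. $\square$

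## 3 Problem formulation

For $i=1,\dots,m$, let $a_i\in\mathbb R^n$ be an existing facility, let $w_i>0$ be its weight, and let $\varphi_i$ be the gauge of a closed convex set $C_i\ni0$. Let $\gamma$ be a gauge on $\mathbb R^m$ that is *monotone*, meaning that $\gamma(u)\le\gamma(u')$ whenever $0\le u\le u'$ coordinatewise. The problem is

$$(P)\qquad \min_{x\in\mathbb R^n}F(x)=\gamma\big(w_1\varphi_1(x-a_1),\dots,w_m\varphi_m(x-a_m)\big),$$

where $F(x)=+\infty$ if one of the distances is infinite. We write $F^*=\inf F$ and denote the set of minimizers by $M$. As in Section 4 of [6], we assume throughout that $0<F^*<+\infty$.

Let $u^+$ be the coordinatewise positive part of $u$, and let $B^*$ be the polar set of $B=\{u:\gamma(u^+)\le1\}$. For $\lambda\ge0$,

$$\lambda\in B^*\iff\langle\lambda,u\rangle\le\gamma(u)\quad\forall u\ge0. \tag{2}$$

Indeed, if $u\ge0$ and $t>\gamma(u)$, then $u/t\in B$, which gives one implication. The other follows from $\langle\lambda,u\rangle\le\langle\lambda,u^+\rangle$.

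**Definition 1.** Problem $(P)$ is *regular* if its optimal value is unchanged when the $\varphi_i$ and $\gamma$ are replaced by suitable finite gauges $\tilde\varphi_i$ and $\tilde\gamma$, where $\tilde\varphi_i\le\varphi_i$, $\tilde\gamma$ is monotone, and $\tilde\gamma(u)\le\gamma(u)$ for $u\ge0$.

A problem whose gauges are all finite is regular, since nothing needs to be replaced.

## 4 Geometrical description of the optimal set

We first name the objects that occur in Theorem 2 of [6].

**Definition 2.** Let $\emptyset\ne J\subseteq\{1,\dots,m\}$, let $p=(p_i)_{i\in J}$ with $p_i\in C_i^*$, and let $\lambda\in B^*$ with $\lambda_i>0$ for $i\in J$ and $\lambda_i=0$ for $i\notin J$. The triple $(J,p,\lambda)$ is *admissible* if $\sum_{i\in J}\lambda_iw_ip_i=0$. Its *value* is $v=-\sum_{i\in J}\lambda_iw_i\langle p_i,a_i\rangle$.

With such a triple we associate the sets

$$C_J(p)=\{x:\langle p_i,x-a_i\rangle=\varphi_i(x-a_i)\ \ \forall i\in J\},$$

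$$D_J(\lambda)=\Big\{x:F(x)=\sum_{i\in J}\lambda_iw_i\varphi_i(x-a_i)\Big\}.$$

Since $\varphi_i$ is the support function of $C_i^*$ [9, Theorem 14.5], the first set can also be written as $\bigcap_{i\in J}(a_i+N_i(p_i))$, where $N_i(p_i)$ is the normal cone to $C_i^*$ at $p_i$. In [6] the notation $D_J(\lambda)$ is also used for $\{F=v\}$. By the next lemma, both versions have the same intersection with $C_J(p)$.

**Lemma 2.** *Every admissible triple satisfies $v\le F^*$ and $C_J(p)\cap D_J(\lambda)=\{x:F(x)=v\}$.*

*Proof.* By admissibility, (1) and (2), every $x$ satisfies

$$v=\sum_{i\in J}\lambda_iw_i\langle p_i,x-a_i\rangle\le\sum_{i\in J}\lambda_iw_i\varphi_i(x-a_i)\le F(x). \tag{3}$$

The first inequality is an equality exactly on $C_J(p)$, and the second exactly on $D_J(\lambda)$. $\square$

**Lemma 3.** *If $\gamma,\varphi_1,\dots,\varphi_m$ are finite, some admissible triple has value $F^*$.*

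*Proof.* For $y=(y_1,\dots,y_m)\in(\mathbb R^n)^m$ put

$$V(y)=\inf_{x\in\mathbb R^n}\gamma\big(w_1\varphi_1(x+y_1),\dots,w_m\varphi_m(x+y_m)\big).$$

Because $\gamma$ is monotone, the expression being minimized is sublinear in $(x,y)$. Adding and scaling the points $x$ shows that $V$ is sublinear. It is finite and nonnegative, and $V(-a)=F^*$ for $a=(a_1,\dots,a_m)$. Lemma 1 gives $q_1,\dots,q_m\in\mathbb R^n$ such that

$$\sum_i\langle q_i,y_i\rangle\le V(y)\quad\forall y,\qquad\quad -\sum_i\langle q_i,a_i\rangle=F^*. \tag{4}$$

First take $y=(z,\dots,z)$. Then $V(y)=0$ for every $z$, so $\sum_i q_i=0$.

Next take $y_i=u_ic_i/w_i$ with $u\ge0$ and $c_i\in C_i$. The choice $x=0$ shows that $V(y)\le\gamma(u)$, so

$$\sum_i u_i\,\frac{\langle q_i,c_i\rangle}{w_i}\le\gamma(u).$$

Put $\lambda_i=\sup_{c\in C_i}\langle q_i,c\rangle/w_i\ge0$. Taking a unit vector for $u$ shows that $\lambda_i$ is finite. Taking the supremum over each $c_i$ then gives $\langle\lambda,u\rangle\le\gamma(u)$ for all $u\ge0$, that is, $\lambda\in B^*$.

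Let $J=\{i:\lambda_i>0\}$. For $i\in J$, the vector $p_i=q_i/(\lambda_iw_i)$ lies in $C_i^*$ by the definition of $\lambda_i$. For $i\notin J$ we have $q_i=0$, because $C_i$ is a neighbourhood of the origin. Thus $\sum_{i\in J}\lambda_iw_ip_i=0$, and $v=F^*$ by (4). Finally, $J\ne\emptyset$ because $F^*>0$. $\square$

**Theorem 1.** *Assume that $0<F^*<+\infty$.*

1. *Let $M\neq\emptyset$. There is an admissible triple with $M=C_J(p)\cap D_J(\lambda)$ if and only if $(P)$ is regular. In particular, there is one whenever the gauges are finite.*
2. *For arbitrary gauges, every admissible triple with $C_J(p)\cap D_J(\lambda)\ne\emptyset$ satisfies $M=C_J(p)\cap D_J(\lambda)$.*

*Proof.* If $C_J(p)\cap D_J(\lambda)\neq\emptyset$, then by Lemma 2 the function $F$ attains its lower bound $v$. So $v=F^*$ and the intersection is $M$. This proves part 2.

If $(P)$ is regular, apply Lemma 3 to the finite gauges of Definition 1. By (1) and (2), the resulting triple is also admissible for the larger gauges $\varphi_i$ and $\gamma$. Its value is $F^*$, so Lemma 2 gives $M=C_J(p)\cap D_J(\lambda)$.

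Conversely, let a triple describe $M\ne\emptyset$, so that $v=F^*$. Take $\tilde\varphi_i=\max\{\langle p_i,\cdot\rangle,0\}$ for $i\in J$, $\tilde\varphi_i=0$ for $i\notin J$, and $\tilde\gamma(u)=\sum_i\lambda_i|u_i|$. By (1) and (2), these are minorants of the kind required in Definition 1. By (3), the new objective lies between $v$ and $F$, so its infimum is $F^*$. $\square$

Theorem 2 of [6] asserts the existence in part 1 without regularity. The following example shows that this cannot be proved, even for polyhedral gauges.

*Example 1.* Let $n=1$, $a_1=1$, $a_2=0$, $w_1=w_2=1$, $C_1=[0,+\infty)$ and $C_2=[-1,1]$, and let $\gamma$ be the $l_\infty$-norm. Then $F(x)=x$ for $x\ge1$ and $F(x)=+\infty$ otherwise. Thus $M=\{1\}$ and $F^*=1$, and the standing assumptions of [6] hold. Suppose that $1\in C_J(p)\cap D_J(\lambda)$ for an admissible triple. The two distances at $x=1$ are $0$ and $1$, so $\lambda_2=1$ and $p_2=1$. Since $\lambda_1+\lambda_2\le1$, we get $J=\{2\}$. Admissibility then forces $p_2=0$, a contradiction.

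The proof of Theorem 1 is complete, and the rest of this section gives applications. We begin with a way to check regularity when $\gamma$ is finite but the $\varphi_i$ need not be.

Let $K_i=\{y:\varphi_i(y)<+\infty\}$. The function $V$ is still nonnegative and sublinear, with domain $K_1\times\dots\times K_m+\{(z,\dots,z):z\in\mathbb R^n\}$. A proper convex function has a subgradient at every relative interior point of its domain, and at every point of its domain if it is polyhedral [9, Theorems 23.4 and 23.10]. Relative interiors commute with products and sums of convex sets [9, Section 6]. Hence $V$ has a subgradient at $-a$ whenever

$$\bigcap_{i=1}^m(a_i+\operatorname{ri}K_i)\ne\emptyset. \tag{5}$$

Any such subgradient satisfies (4), as one sees by testing it at $0$ and $-2a$. After (4), the proof of Lemma 3 uses the finiteness of the $\varphi_i$ only to deduce $q_i=0$ from $\lambda_i=0$.

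**Proposition 1.** *If $\gamma$ is finite and some $\bar x\in M$ satisfies $\bar x-a_i\in\operatorname{int}K_i$ for all $i$, then $(P)$ is regular.*

*Proof.* Condition (5) holds, so we obtain $q_i$ and $\lambda_i$ as in Lemma 3. We have $\langle q_i,y\rangle\le\lambda_iw_i\varphi_i(y)$ on $K_i$, and therefore

$$F^*=\sum_i\langle q_i,\bar x-a_i\rangle\le\sum_i\lambda_iw_i\varphi_i(\bar x-a_i)\le F^*.$$

Equality holds term by term. If $\lambda_i=0$, then $\langle q_i,\cdot\rangle$ is nonpositive on $K_i$ and vanishes at an interior point, so $q_i=0$. We thus have an admissible triple of value $F^*$, and Lemma 2 and Theorem 1 apply. $\square$

### 4.1 The Weber problem

Here $\gamma$ is the $l_1$-norm, so $F(x)=\sum_iw_i\varphi_i(x-a_i)$.

**Corollary 1.** *If $p_i\in C_i^*$, $\sum_{i=1}^m w_ip_i=0$ and the set $\bigcap_{i=1}^m(a_i+N_i(p_i))$ is nonempty, then this set is $M$. Such $p_i$ exist if $M\ne\emptyset$ and either (5) holds or all the $C_i$ are polyhedra.*

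*Proof.* For $J=\{1,\dots,m\}$ and $\lambda=(1,\dots,1)$ we have $D_J(\lambda)=\mathbb R^n$, so the first claim is part 2 of Theorem 1.

If the $C_i$ are polyhedra, $V$ arises from polyhedral functions by addition and partial minimization, and so is polyhedral [9, Section 19]. Under either hypothesis, therefore, (4) has a solution. The proof of Lemma 3 gives $\sum_iq_i=0$ and $\sup_{c\in C_i}\langle q_i,c\rangle\le w_i$. With $p_i=q_i/w_i$ and the above $J$ and $\lambda$, we obtain an admissible triple of value $F^*$. Now apply Lemma 2. $\square$

Some hypothesis beyond $M\neq\emptyset$ is needed here as well.

*Example 2.* In $\mathbb R^2$, let $\varphi_1(s,t)=s+t-\sqrt{st}$ for $s,t\ge0$ and $\varphi_1=+\infty$ elsewhere. Let $C_2=\{(s,t):s\le0\le t\}$, $a_1=(0,0)$, $a_2=(0,1)$ and $w_1=w_2=1$. Then $F$ is finite only at the points $(0,t)$ with $t\ge1$, where it equals $t$. So $M=\{(0,1)\}$ and $F^*=1$. A triple describing $M$ would have $1\in J$ and $p_1=(\alpha,1)$ for some $\alpha\in\mathbb R$. By (1), $\alpha s+1\le s+1-\sqrt s$ for all $s>0$, which fails for small $s$.

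### 4.2 The minimax problem

Here $\gamma$ is the $l_\infty$-norm, and a vector $\lambda\ge0$ belongs to $B^*$ exactly when $\sum_i\lambda_i\le1$. For $\tau>0$ let

$$E_J(\tau)=\{x: w_i\varphi_i(x-a_i)=\tau\ \ \forall i\in J,\quad w_i\varphi_i(x-a_i)\le\tau\ \ \forall i\notin J\}.$$

**Corollary 2.** *If an admissible triple has $\sum_i\lambda_i=1$ and $C_J(p)\cap E_J(\tau)\ne\emptyset$, then $\tau=v=F^*$ and $M=C_J(p)\cap E_J(\tau)$. Such a triple and such a $\tau$ exist if $M\ne\emptyset$ and $(P)$ is regular.*

*Proof.* An average with positive weights equals the maximum only when all its terms do. So if $\sum_i\lambda_i=1$, then $E_J(\tau)=D_J(\lambda)\cap\{F=\tau\}$, and the first claim follows from Lemma 2 and Theorem 1.

For the second claim, take a triple from part 1 of Theorem 1. At a point of $M$, (3) gives $F^*\le(\sum_i\lambda_i)F^*$. Hence $\sum_i\lambda_i=1$, and we may take $\tau=F^*$. $\square$

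## 5 Concluding remarks

For finite gauges, the theorem of Hinojosa and Puerto comes down to the linear minorant (4) and the inequalities (3). Invariance of the optimal value under a common translation of the facilities makes the multipliers balance, and testing on the unit balls places them in the polar sets. Boundedness of the unit balls plays no role.

Infinite values obstruct the argument in two ways. The minorant may fail to exist, as in Example 2, or a facility with zero multiplier may still act as a constraint, as in Example 1. Theorem 1 shows that, when $M\ne\emptyset$ and $0<F^*<+\infty$, every valid instance of the description is inherited from a problem with finite gauges.
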